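# Completion Time in Gaussian Multi-Access Channels: The Exact Worst-Case Gain of Power Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Gaussian multi-access channel, a block power constraint lets a user save energy while others are active and spend it after they finish. A per symbol power constraint does not. This paper determines the worst-case difference between the two completion time regions, for fixed channel matrices, any numbers of users and antennas, and fixed-length codes without feedback. Suppose the per symbol system may multiply all completion times by $\rho>1$ and all powers by $\sigma$. It is shown that it can then match the block system on every such channel if and only if $\sigma A(\rho)\ge1$, where $A$ is an explicit series. At equal powers, the largest possible gain of power control is a constant factor between $1.45$ and $1.46$. At equal energies, it is exactly $4$. At equal completion times, the worst-case power penalty is found for each number of users $K$. It equals $e^{1/e}$ for two users and grows as $K/e$. The proofs reduce the comparison to a logarithmic analogue of Copson's inequality and determine its best constants.

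## I. Introduction

When users with finite files share a channel, the interference seen by each of them falls over time as the others finish. Liu and Erkip [1] gave an information-theoretic formulation of this situation. Its central object is the *completion time region*, the set of normalized codeword lengths with which given files can be delivered. For Gaussian channels they considered two power constraints. With an expected per symbol constraint, the region of the two-user Gaussian multi-access channel (GMAC) is a polygon given in closed form. With an expected block constraint, power can be moved between the phases of the transmission, and they computed the region numerically. In their example the second region is the larger one [1, Sec. VI].

How much larger can it be? Let $\gamma(x)=\frac12\ln(1+x)$, and consider two users with powers $8$ and $1$ and file sizes $\gamma(8)$ and $\gamma(2)$. Under the block constraint, user 1 can transmit alone on $[0,1]$ with power $8$, and user 2 alone on $[1,2]$ with power $2$. The completion times are $(1,2)$. Under the per symbol constraint, completion times $(\rho,2\rho)$ require
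$$\rho\,[\gamma(9)+\gamma(1)]\ge\gamma(8)+\gamma(2),$$
that is, $\rho\ge\ln27/\ln20>1.1$. With more users, a late user can compress its energy into an arbitrarily small fraction of its block, and the advantage might be expected to grow without limit.

This paper shows that it does not, and finds the exact limit. We consider real GMACs with fixed channel matrices and any number of antennas. All files are present at time zero, and codes have fixed lengths and no feedback. Let $\mathcal D_b(\mathbf P)$ and $\mathcal D_s(\mathbf P)$ be the completion time regions under block and per symbol constraints with power vector $\mathbf P$. We determine all pairs $(\rho,\sigma)$ with $\rho\geq 1$ for which
$$\rho\,\mathcal D_b(\mathbf P)\subseteq\mathcal D_s(\sigma\mathbf P)\tag{1}$$
holds for every such channel, every number of users, and all powers and file sizes (Theorem 1). For $\rho=1$ we also solve the problem for each fixed number of users (Theorem 2). Three consequences are as follows.

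| Quantity held fixed | Worst-case cost of the per symbol constraint |
|---|---|
| Powers ($\sigma=1$), any $K$ | time factor $\rho_0$, with $1.45<\rho_0<1.46$ |
| Energies ($\rho\sigma=1$), any $K$ | time factor $4$ |
| Completion times ($\rho=1$), $K$ users | power factor $\sigma_K$, with $\sigma_1=1$ and $\sigma_{K+1}=\sigma_K e^{1/(e\sigma_K)}$ |

The main observation is that one rule attains all these bounds: each user replaces its input covariance by $\sigma$ times its time average. The worst case for this rule is a single-antenna channel operated by time division, and there no other per symbol scheme does better.

The closest earlier work is [1, Sec. VI], which treats two single-antenna users and does not bound the gap between the regions. Completion times are also studied in [2] for the symmetric GMAC, in [3] for power control with interference treated as noise, and in [4] for general memoryless networks. Energy-minimizing schedules under deadlines are computed in [5], and the rate loss of constant-power transmission for a single user is bounded in [6]. In contrast to these works, we compare two multi-user regions and obtain best constants. Averaging over a job's time window is the idea behind the Average Rate rule of Yao, Demers and Shenker [7], which spreads a processor's work evenly. Here it is energy that is spread.

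Our scalar inequality is related to the inequalities of Hardy and Copson for power functions [8], [9, Ch. IX]. We prove it with a verification (Bellman) function, a standard technique for such inequalities. Sharp logarithmic bounds of a different, $L\log L$, type for Hardy operators appear in [10]. We have not found the inequality proved here in the literature.

Section II sets up the problem. Section III reduces (1) to a scalar inequality. Section IV solves that inequality for an unrestricted number of users, and Section V for $K$ users and $\rho=1$. Section VI treats utility optimization, and Section VII concludes.

*Notation:* Logarithms are natural. For a positive semidefinite matrix $B\succeq0$, we write $\Gamma(B)=\frac12\ln\det(I+B)$.

## II. Problem Formulation and Preliminaries

### A. Completion Time

Consider the $K$-user GMAC
$$Y=\sum_{i=1}^K H_iX_i+Z,\qquad Z\sim\mathcal N(0,I),$$
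where the $H_i$ are fixed real matrices known to all nodes and the noise is i.i.d. over time. The messages are independent, and $W_i$ is uniform on a set of size $M_i$. Following [1], user $i$ encodes $W_i$ into $n_i$ channel inputs and is silent afterwards. The receiver decodes $W_i$ from its first $n_i$ outputs. Given powers $P_i>0$, the two constraints are
$$\text{per symbol: }\ E\|X_{i,t}\|^2\le P_i\ \text{ for all }t\le n_i,\qquad\text{block: }\ \frac1{n_i}\sum_{t=1}^{n_i}E\|X_{i,t}\|^2\le P_i,$$
where the expectation is over the message.

**Definition 1.** Fix file sizes $\tau_i>0$. The vector $\mathbf d$ is *achievable* if there are codes indexed by $m\to\infty$ with $\ln M_i/m\to\tau_i$, $n_i/m\to d_i$, and vanishing error probability. The closures of the achievable sets under the two constraints are denoted by $\mathcal D_s(\mathbf P)$ and $\mathcal D_b(\mathbf P)$.

Clearly $\mathcal D_s(\mathbf P)\subseteq\mathcal D_b(\mathbf P)$. Both regions are closed under increasing coordinates, since codewords can be padded with zeros.

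**Definition 2.** A pair $(\rho,\sigma)$ with $\rho\ge1$ and $\sigma>0$ is *$K$-admissible* if (1) holds for all $K$-user GMACs, all powers and all file sizes. It is *admissible* if it is $K$-admissible for every $K$.

User $i$ has energy budget $P_id_i$. Passing from the left side of (1) to the right side therefore multiplies each energy budget by $\rho\sigma$.

### B. The Two Regions

Given $\mathbf d$, label the users so that $0<d_1\le\dots\le d_K$, and put
$$d_0=0,\qquad\Delta_k=d_k-d_{k-1},\qquad\theta_k=\Delta_k/d_k.$$
Phase $k$ has length $\Delta_k$, and users $k,\dots,K$ are active in it. The following description is a routine extension of the two-user results of [1], using the polymatroid structure of the GMAC [11].

**Lemma 1.** *We have $\mathbf d\in\mathcal D_b(\mathbf P)$ iff there are matrices $S_{ik}\succeq0$, $1\le k\le i\le K$, with $\sum_{k\le i}\Delta_k\operatorname{tr}S_{ik}\le P_id_i$ for all $i$ and*
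$$\sum_{i\in\Omega}\tau_i\le\sum_{k=1}^K\Delta_k\,\Gamma\Big(\sum_{i\in\Omega,\ i\ge k}H_iS_{ik}H_i^T\Big)\qquad\text{for all }\Omega\subseteq\{1,\dots,K\}.\tag{2}$$
*The region $\mathcal D_s(\mathbf P)$ has the same description with the trace condition replaced by $\operatorname{tr}S_{ik}\le P_i$ for all $k\le i$.*

*Proof:* See Appendix A. ∎

## III. Reduction to a Scalar Inequality

### A. Averaging the Input Covariances

Suppose each user averages its covariance over its own block. The next lemma says that the outcome is worst when all the energy spent in phase $k$ belongs to user $k$, because that energy is then spread over the shortest possible interval.

**Lemma 2.** *Let $B_{ik}\succeq0$, $1\le k\le i\le K$, be matrices of a common size. Define*
$$Q_k=\sum_{i\ge k}B_{ik},\qquad\bar B_i=\frac1{d_i}\sum_{k\le i}\Delta_kB_{ik},\qquad U_k=\sum_{j\ge k}\theta_jQ_j,\qquad V_k=\sum_{i\ge k}\bar B_i.$$
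*Then $\sum_k\Delta_k\Gamma(\sigma U_k)\le\sum_k\Delta_k\Gamma(\sigma V_k)$ for every $\sigma>0$.*

*Proof:* Let $L_k=(I+\sigma V_k)^{-1}$ and $\bar L_j=d_j^{-1}\sum_{k\le j}\Delta_kL_k$. The $V_k$ are nonincreasing in the semidefinite order. Hence the $L_k$ are nondecreasing, and so are their running averages $\bar L_j$. Concavity of $\Gamma$ gives
$$\Gamma(\sigma U_k)-\Gamma(\sigma V_k)\le\tfrac\sigma2\operatorname{tr}\big(L_k(U_k-V_k)\big).$$
Multiply by $\Delta_k$ and sum over $k$. The resulting right side is nonpositive, since
$$\sum_k\Delta_k\operatorname{tr}(L_kU_k)=\sum_i\sum_{j\le i}\Delta_j\operatorname{tr}(\bar L_jB_{ij})\le\sum_id_i\operatorname{tr}(\bar L_i\bar B_i)=\sum_k\Delta_k\operatorname{tr}(L_kV_k).\qquad∎$$

### B. A Criterion for Admissibility

**Proposition 1.** *The pair $(\rho,\sigma)$ is $K$-admissible iff*
$$\sum_{k=1}^K\Delta_k\ln(1+q_k)\le\rho\sum_{k=1}^K\Delta_k\ln(1+\sigma p_k),\qquad p_k=\sum_{j\ge k}\theta_jq_j,\tag{3}$$
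*for all $0<d_1\le\dots\le d_K$ and all $q_1,\dots,q_K\ge0$.*

*Proof:* Assume (3). Take $\mathbf d\in\mathcal D_b(\mathbf P)$ with matrices $S_{ik}$ as in Lemma 1, and let $\bar S_i=d_i^{-1}\sum_{k\le i}\Delta_kS_{ik}$. Then $\operatorname{tr}\bar S_i\le P_i$. Fix $\Omega$. In Lemma 2, take $B_{ik}=H_iS_{ik}H_i^T$ for $i\in\Omega$ and $B_{ik}=0$ otherwise.

Let $q_k^{(l)}$ be the $l$-th largest eigenvalue of $Q_k$, and let $p_k^{(l)}=\sum_{j\ge k}\theta_jq_j^{(l)}$. By Ky Fan's theorem [12, 9.G.1], the eigenvalue vector of a sum of symmetric matrices is majorized by the sum of their decreasingly ordered eigenvalue vectors. Thus the eigenvalues of $U_k$ are majorized by $(p_k^{(l)})_l$. Since $\gamma$ is concave, $\sum_l\gamma(\sigma p_k^{(l)})\le\Gamma(\sigma U_k)$.

Applying (2), then (3) for each $l$, and then Lemma 2, we obtain
$$\sum_{i\in\Omega}\tau_i\le\sum_l\sum_k\Delta_k\gamma(q_k^{(l)})\le\rho\sum_k\Delta_k\Gamma(\sigma U_k)\le\sum_k\rho\Delta_k\,\Gamma\Big(\sum_{i\in\Omega,\ i\ge k}H_i(\sigma\bar S_i)H_i^T\Big).$$
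This is (2) for the completion times $\rho\mathbf d$ and the time-invariant covariances $\sigma\bar S_i$. These covariances do not depend on $\Omega$, so $\rho\mathbf d\in\mathcal D_s(\sigma\mathbf P)$.

Now suppose (3) fails. By continuity it fails for some choice with all $\Delta_k,q_k>0$. Take the single-antenna channel with
$$H_k=1,\qquad P_k=\theta_kq_k,\qquad\tau_k=\Delta_k\gamma(q_k).\tag{4}$$
Letting user $k$ transmit alone in phase $k$ with power $q_k$ shows that $\mathbf d\in\mathcal D_b(\mathbf P)$. If $\rho\mathbf d$ were in $\mathcal D_s(\sigma\mathbf P)$, then (2) with $\Omega=\{1,\dots,K\}$ would give (3), a contradiction. ∎

**Remark 1.** In continuous time, (3) reads
$$\int_0^\infty\ln(1+q(t))\,dt\le\rho\int_0^\infty\ln(1+\sigma p(t))\,dt,\qquad p(t)=\int_t^\infty\frac{q(s)}s\,ds.$$
With $x^\alpha$, $0<\alpha<1$, in place of $\ln(1+x)$, this is the integral form of Copson's inequality, and the best $\rho$ is $(\sigma\alpha)^{-\alpha}$. The logarithm is not homogeneous, and its best constant will come from a nonlinear differential equation.

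## IV. The Trade-off Between Completion Time and Power

### A. The Boundary Function

Fix $\rho>1$ and put $\kappa=\rho-1$. Define positive numbers $y_n$ by
$$y_1=\frac\kappa{1+\kappa},\qquad(n+\kappa)\,y_n=y_{n-1}+\Big(\frac n2-1\Big)\sum_{j=1}^{n-1}y_jy_{n-j}\quad(n\ge2),\tag{5}$$
and let
$$y(x)=\sum_{n\ge1}y_nx^n,\qquad A(\rho)=\kappa+\sum_{n\ge1}y_n.\tag{6}$$

**Lemma 3.** *The following statements hold.*

1. *The series $y$ converges on $[0,1]$ and $y(1)\le1$. On $(0,1)$ we have $0<y(x)<x$ and*
$$x\,y'\,(1-y)=(\kappa+y)(x-y).\tag{7}$$
2. *We have $y(1)=1$, or equivalently $A(\rho)=\rho$, iff $\rho\ge4$.*
3. *If $\rho<4$, then $\sum_n(n-1)y_n=\kappa$.*

*Proof:* See Appendix B. ∎

Write $A=A(\rho)$, and set $a(x)=(\kappa+y(x))/x$ for $0<x\le1$. Since $\rho-xa=1-y$, equation (7) gives
$$a'(x)=-\frac{a(x)\,(1-x)}{x\,(\rho-xa(x))}<0\qquad(0<x<1).\tag{8}$$
So $a$ decreases continuously from $\infty$ to $a(1)=A$. We can therefore define a continuous decreasing function $\xi:[0,\infty)\to(0,1]$ and its integral $v$ by
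$$a(\xi(p))=A+p,\qquad v(p)=\int_0^p\xi(u)\,du.$$

**Lemma 4.** *For all $p,q\ge0$,*
$$\ln(1+q)\le\rho\ln(1+p/A)+q\,\xi(p)-v(p),\tag{9}$$
*with equality when $\xi(p)=1/(1+q)$.*

*Proof:* Consider
$$F(x)=x-1-\ln x+v\big(a(x)-A\big)-\rho\ln\big(a(x)/A\big),\qquad0<x\le1.$$
This function is continuous and $F(1)=0$. By (8), on $(0,1)$,
$$F'(x)=-\frac{1-x}x+\Big(x-\frac\rho{a(x)}\Big)a'(x)=0.$$
Hence $F\equiv0$. Next, $\ln z\le z-1$ with $z=x(1+q)$ gives $\ln(1+q)\le qx+x-1-\ln x$, with equality when $x=1/(1+q)$. Take $x=\xi(p)$ and use $F(x)=0$. ∎

### B. Characterizing the Admissible Pairs

**Theorem 1.** *Let $\rho>1$ and $\sigma>0$. The pair $(\rho,\sigma)$ is admissible iff*
$$\sigma A(\rho)\ge1.$$
*If $\sigma A(\rho)<1$, then (1) fails for some single-antenna GMAC with equal gains and equal powers, at a point of $\mathcal D_b(\mathbf P)$ achieved by time division.*

*Proof:* For sufficiency, we verify (3) with $\sigma=1/A$. Put $p_{K+1}=0$, so that $\Delta_kq_k=d_k(p_k-p_{k+1})$. Since $\xi$ is decreasing and $v(0)=0$,
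$$\sum_k\Delta_kq_k\xi(p_k)=\sum_kd_k(p_k-p_{k+1})\xi(p_k)\le\sum_kd_k\big[v(p_k)-v(p_{k+1})\big]=\sum_k\Delta_kv(p_k).$$
Now apply (9) to $(p_k,q_k)$, multiply by $\Delta_k$, and sum. This gives (3).

For necessity, let $\sigma A<1$. If $\rho\ge4$, then $A=\rho$ by Lemma 3. Thus $\rho\sigma<1$, and (3) fails for $K=1$ and small $q_1>0$. Assume from now on that $\rho<4$, so that $y(1)<1$.

*Step 1: An extremal power profile.* Define
$$t(x)=\exp\Big(-\int_x^1\frac{a(u)}{1-y(u)}\,du\Big),\qquad0<x\le1.$$
The integrand is continuous on $(0,1]$ and at least $\kappa/u$. Hence $t(x)\le x^\kappa$, and $t$ is an increasing bijection of $(0,1]$ onto itself. Let $x(t)$ be its inverse, and put
$$q(t)=\frac{1-x(t)}{x(t)},\qquad p(t)=a(x(t))-A.$$
Both functions decrease continuously from $\infty$ to $0$ on $(0,1]$. By construction $\xi(p(t))=1/(1+q(t))$, and (8) gives $-t\,p'(t)=q(t)$. The equality case of Lemma 4 therefore reads
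$$\ln(1+q(t))=\rho\ln\big(1+p(t)/A\big)-\frac d{dt}\big[t\,v(p(t))\big].\tag{10}$$

From $x(t)\ge t^{1/\kappa}$ we get $1+q(t)\le t^{-1/\kappa}$ and $p(t)\le\rho t^{-1/\kappa}$. So both logarithms in (10) are integrable on $(0,1)$. Taking $q=0$ in (9) gives $0\le v(p)\le\rho\ln(1+p/A)$. Hence $t\,v(p(t))\to0$ as $t\to0$, and this quantity also vanishes at $t=1$. Integrating (10) and using $\sigma<1/A$,
$$\int_0^1\ln(1+q)\,dt=\rho\int_0^1\ln(1+p/A)\,dt>\rho\int_0^1\ln(1+\sigma p)\,dt.\tag{11}$$

*Step 2: Passing to finitely many users.* Given $K$, let $\delta=K^{-1/2}$ and define $d_k$ and $q_k$ by
$$p(d_k)=(K+1-k)\,\delta,\qquad q_k=\delta/\theta_k.$$
Then all the powers $P_k=\theta_kq_k$ in (4) equal $\delta$, and $p_k=p(d_k)$. Since $p$ is decreasing, the right side of (3) is at most $\rho\int_0^1\ln(1+\sigma p)\,dt$.

For $k\ge2$,
$$\delta=\int_{d_{k-1}}^{d_k}\frac{q(s)}s\,ds\ge\theta_k\,q(d_k),$$
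so $q_k\ge q(d_k)$. Fix $t\in(0,1)$. For large $K$ we have $\delta<p(t)<K\delta$, so $t\in(d_{k-1},d_k]$ for some $k\ge2$. For this $k$ we have $|p(d_k)-p(t)|\le\delta$, and hence $d_k\to t$ as $K\to\infty$. By Fatou's lemma,
$$\liminf_{K\to\infty}\sum_k\Delta_k\ln(1+q_k)\ge\int_0^1\ln(1+q)\,dt.$$
In view of (11), inequality (3) fails for all large $K$, and (4) is the required channel. ∎

### C. Equal Powers and Equal Energies

**Corollary 1.**

1. *The equation $A(\rho)=1$ has a unique solution $\rho_0$, and $1.45<\rho_0<1.46$. The pair $(\rho,1)$ is admissible iff $\rho\ge\rho_0$.*
2. *The pair $(\rho,1/\rho)$ is admissible iff $\rho\ge4$. No pair with $\rho\sigma<1$ is admissible.*
3. *As $\rho\downarrow1$, the least admissible power factor satisfies $1/A(\rho)\sim1/\big(e(\rho-1)\big)$. In particular, no pair $(1,\sigma)$ is admissible.*

*Proof:* We begin with item 3. Since $x-y\le x(1-y)$, equation (7) gives $y'\le\kappa+y$. Hence $A\le e\kappa$. On the other hand, (5) gives $y_n\ge\kappa/\prod_{j=1}^n(j+\kappa)$, so
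$$\liminf_{\kappa\downarrow0}A/\kappa\ge1+\sum_{n\ge1}1/n!=e.$$
By (3), admissibility is preserved when $\rho$ increases. An admissible pair $(1,\sigma)$ would thus give $\sigma A(\rho)\ge1$ for all $\rho>1$, which is impossible.

Item 2 follows from Theorem 1, Lemma 3 and item 3.

For item 1, write $E=\rho\sigma$. For each $p\ge0$, the function $\rho\ln(1+Ep/\rho)$ is jointly concave in $(\rho,E)$ and nondecreasing in $\rho$. By Proposition 1, the least admissible $E$, which is $\rho/A(\rho)$, is therefore a finite, convex, nonincreasing function on $(1,\infty)$. It follows that $A$ is continuous and strictly increasing. Appendix C shows that $A(1.45)<1<A(1.46)$. ∎

**Remark 2.** The number $4$ has a low-power explanation. Put $\sigma=1/\rho$ in the inequality of Remark 1 and expand for small $q$. The linear terms cancel. The quadratic terms require $\int p^2\le\rho\int q^2$, which is the dual Hardy inequality with best constant $4$. Corollary 1 shows that higher powers, and multiple antennas, do not increase this constant.

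## V. The Power Penalty at Equal Completion Times

By Corollary 1, no fixed increase in power replaces power control for all $K$ when the completion times must be preserved. We now find the increase needed for each $K$. A preliminary lemma restricts the power profiles that have to be checked.

**Lemma 5.** *If (3) holds whenever all $\Delta_k>0$ and $q_1\ge\dots\ge q_K\geq 0$, then it holds in general.*

*Proof:* By continuity we may assume that all $\Delta_k>0$. Given $\mathbf q$, consider the arrays $b_{ik}\ge0$, $k\le i$, with $\sum_{k\le i}\Delta_kb_{ik}=\Delta_iq_i$ for all $i$. Put $q'_k=\sum_{i\ge k}b_{ik}$, and choose an array that maximizes $\sum_k\Delta_k\ln(1+q'_k)$.

The diagonal array $b_{ii}=q_i$ is feasible, so the left side of (3) is at least as large for $\mathbf q'$ as for $\mathbf q$. By Lemma 2 with $B_{ik}=b_{ik}$ and $\bar B_i=\theta_iq_i$, the right side is at most as large for $\mathbf q'$ as for $\mathbf q$.

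Finally, $\mathbf q'$ is nonincreasing. Indeed, if $q'_k<q'_{k+1}$, then some $b_{i,k+1}$ is positive, and moving a little of this energy to phase $k$ increases the objective. Hence (3) holds for $\mathbf q'$, and therefore for $\mathbf q$. ∎

**Theorem 2.** *Let $\sigma_1=1$ and $\sigma_{K+1}=\sigma_K\exp\big(1/(e\sigma_K)\big)$. The pair $(1,\sigma)$ is $K$-admissible iff $\sigma\ge\sigma_K$. Moreover, $\sigma_K=K/e+O(\ln K)$.*

*Proof:* Define
$$\eta_K=\max_{0<d_1<\dots<d_K}\ \frac1{d_K}\sum_{k=1}^K\Delta_k\ln\frac1{\theta_k}.$$
We show by induction that the maximum is attained and that $\eta_K=\ln\sigma_K$. Clearly $\eta_1=0$. The objective is invariant under scaling of $\mathbf d$, so separating the last phase gives
$$\eta_{K+1}=\max_{0<\theta<1}\Big[(1-\theta)\eta_K+\theta\ln\frac1\theta\Big]=\eta_K+e^{-1-\eta_K},$$
with maximizer $\theta=e^{-1-\eta_K}$. This is the recursion for $\ln\sigma_K$.

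For sufficiency, let $\sigma\ge\sigma_K$. For every $j\le K$,
$$\sum_{k\le j}\Delta_k\ln(\sigma\theta_k)\ge d_j(\ln\sigma-\eta_j)\ge0.\tag{12}$$
By Lemma 5 we may take $\mathbf q$ nonincreasing. Then the weights $w_k=q_k/(1+q_k)$ are nonnegative and nonincreasing. Since $p_k\ge\theta_kq_k$ and $u\mapsto\ln(1+q_ke^u)$ is convex,
$$\sum_k\Delta_k\big[\ln(1+\sigma p_k)-\ln(1+q_k)\big]\ge\sum_kw_k\,\Delta_k\ln(\sigma\theta_k).$$
Summation by parts and (12) show that the right side is nonnegative. Thus (3) holds with $\rho=1$.

For necessity, let $\mathbf d$ attain $\eta_K$, and take $q_k=z^{K+1-k}$ with $z\to\infty$. Then $p_k/q_k\to\theta_k$. The right side of (3) minus the left side tends to
$$\sum_k\Delta_k\ln(\sigma\theta_k)=d_K(\ln\sigma-\eta_K),$$
which is negative if $\sigma<\sigma_K$.

Finally, $1/e\le\sigma_{K+1}-\sigma_K\le1/e+O(1/\sigma_K)$. The lower bound gives $\sigma_K\ge K/e$. Summing the upper bound then gives the stated estimate. ∎

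**Remark 3.** For the two-user GMAC of [1], Theorem 2 gives
$$\mathcal D_s(\mathbf P)\subseteq\mathcal D_b(\mathbf P)\subseteq\mathcal D_s(e^{1/e}\mathbf P).$$
The numerically computed region of [1, Sec. VI] therefore always lies between two closed-form polygons whose powers differ by about $1.6$ dB. No smaller power factor works for all powers and file sizes.

## VI. Utility Optimization

Since (1) scales every user's completion time by the same factor, it bounds the effect of power control on any homogeneous cost.

**Corollary 2.** *Let $J\ge0$ satisfy $J(c\mathbf d)=cJ(\mathbf d)$ for all $c>0$. For every GMAC of Section II,*
$$\inf_{\mathcal D_b(\mathbf P)}J\le\inf_{\mathcal D_s(\mathbf P)}J\le\rho_0\inf_{\mathcal D_b(\mathbf P)}J.$$
*Over all such channels and all costs of the form $J(\mathbf d)=\max_iw_id_i$ with $w_i>0$, the constant $\rho_0$ is best possible.*

*Proof:* The bounds follow from $\rho_0\mathcal D_b(\mathbf P)\subseteq\mathcal D_s(\mathbf P)\subseteq\mathcal D_b(\mathbf P)$. For $1<\rho<\rho_0$, Theorem 1 provides a channel and a point $\mathbf d\in\mathcal D_b(\mathbf P)$ with $\rho\mathbf d\notin\mathcal D_s(\mathbf P)$. Take $w_i=1/d_i$, so that $J(\mathbf d)=1$. Since $\mathcal D_s(\mathbf P)$ is closed under increasing coordinates, $J>\rho$ throughout $\mathcal D_s(\mathbf P)$. ∎

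In particular, the upper bound applies to the weighted sum completion time minimized in [1, Sec. V]. We do not claim that $\rho_0$ is best possible for that cost.

## VII. Conclusions and Discussions

### A. Summary

For Gaussian multi-access channels with fixed channel matrices and fixed-length codes without feedback, we have determined the worst-case value of moving power between phases. Whatever the numbers of users and antennas, a per symbol constraint can be compensated by multiplying completion times by $\rho>1$ and powers by $1/A(\rho)$. No smaller power factor suffices in general. The corresponding energy overhead vanishes exactly when $\rho\ge4$. For a fixed number of users, the problem has been solved at $\rho=1$. The best constants for fixed $K$ and general $\rho>1$ remain open.

### B. Broadcast and Interference Channels

The bounds rely on each user's energy budget being tied to its own completion time. In a Gaussian broadcast channel, the block constraint of [1, Sec. VI] is taken over the longer codeword, and no analogue of Theorem 1 holds even for two users.

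To see this, take unit gains, $P=1$ and $\mathbf d=(1,T)$. Serve user 1 on $[0,1]$ with power $T/2$, and user 2 on $[1,T]$ with power $T/(2(T-1))$. This meets the block constraint and delivers $\tau_1=\gamma(T/2)$. With per symbol power $\sigma$, at most $\rho\gamma(\sigma)$ can be delivered to user 1 by time $\rho$. For any fixed $(\rho,\sigma)$, this is less than $\tau_1$ when $T$ is large.

In a Gaussian interference channel the budgets are again individual, but Lemma 1 is not available. The corresponding trade-off is left open.

## Appendix A: Proof of Lemma 1

*Converse.* Take a sequence of codes achieving $\mathbf d$, and pass to a subsequence along which the order of the $n_i$ is fixed. This order is consistent with that of the $d_i$. Ties among the $d_i$ only produce phases of length zero, so the stated conditions do not depend on how ties are broken.

Let $n=\max_in_i$. By Fano's inequality, the independence of the messages, and the Gaussian maximum entropy bound,
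$$\sum_{i\in\Omega}\ln M_i\le I(W_\Omega;Y^n\mid W_{\Omega^c})+o(m)\le\sum_{t=1}^n\Gamma\Big(\sum_{i\in\Omega}H_i\operatorname{Cov}(X_{i,t})H_i^T\Big)+o(m).$$
Average each user's covariance within each phase. By concavity of $\Gamma$, this does not decrease the right side. The averaged covariances obey the relevant trace condition.

Now divide by $m$. The products of normalized phase length and averaged covariance are bounded, so they converge along a further subsequence. The function $(\Delta,B)\mapsto\Delta\,\Gamma(B/\Delta)$ extends continuously to $\Delta=0$ with value $0$. Passing to the limit gives (2), where we set $S_{ik}=0$ if $\Delta_k=0$.

The same compactness argument shows that the conditions pass to limits of achievable vectors. Taking $\Omega=\{i\}$ shows that $d_i$ is bounded away from zero.

*Achievability.* For each $k$, the $k$-th summand in (2) is a nondecreasing submodular function of $\Omega$ that vanishes on the empty set. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids [13, Ch. 44]. Hence $\boldsymbol\tau=\sum_k\boldsymbol\tau^{(k)}$, where $\boldsymbol\tau^{(k)}\ge0$ lies in the $k$-th polymatroid. In particular, $\tau_i^{(k)}=0$ for $i<k$.

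Fix $\epsilon\in(0,1)$ and stretch all phases by the factor $(1-\epsilon)^{-2}$. In phase $k$, user $i$ sends $m\tau_i^{(k)}$ nats with an independent i.i.d. Gaussian codebook of covariance $(1-\epsilon)S_{ik}$. It stays silent if $\tau_i^{(k)}=0$. Since $\Gamma((1-\epsilon)B)\ge(1-\epsilon)\Gamma(B)$, the rates of the transmitting users satisfy the multi-access constraints strictly. By the standard coding theorem, the average error probability vanishes with decoding at the end of each phase.

Every codebook in use has exponentially many codewords. By Chebyshev's inequality and a union bound over time, with probability tending to one, the codebook average of $\|X_{i,t}\|^2$ is at most $(1-\epsilon/2)\operatorname{tr}S_{ik}$ for all $i$, all $k$, and all $t$ in phase $k$. So there are deterministic codes with vanishing error probability that meet the relevant power constraint. Letting $\epsilon\to0$ completes the proof. ∎

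## Appendix B: Proof of Lemma 3

*Item 1.* Recursion (5) is the coefficientwise form of
$$xy'+\kappa y=\kappa x+xy+y\,(xy'-y),$$
which is a rearrangement of (7). Let $s(x)=\sum_{n\le N}y_nx^n$. The polynomial
$$\kappa x+xs+s\,(xs'-s)-xs'-\kappa s$$
has zero coefficients in degrees up to $N$ and nonnegative coefficients in higher degrees. Therefore
$$xs'(1-s)\le(\kappa+s)(x-s)\qquad(x\ge0).$$
If $s(1)>1$, then $s(x_0)=1$ for some $x_0\in(0,1)$. This gives $0\le(\kappa+1)(x_0-1)$, which is false. Thus $\sum_ny_n\le1$, and $y$ solves (7) on $(0,1)$. Since $y$ is positive and strictly convex on $(0,1)$, with $y(0)=0$ and $y(1)\le1$, we have $0<y(x)<x$ there.

*Item 2.* Write (7) as
$$xy'=(\kappa+y)\Big(1-\frac{1-x}{1-y}\Big).\tag{13}$$
Suppose $y(1)=1$. By convexity, $y'(x)$ and $(1-y(x))/(1-x)$ have a common limit $\lambda\in[1,\infty]$ as $x\uparrow1$. The right side of (13) is at most $\rho$, so $\lambda$ is finite and $\lambda=\rho(1-1/\lambda)$. Thus $\lambda^2-\rho\lambda+\rho=0$ has a real root, which forces $\rho\ge4$.

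Conversely, let $\rho\ge4$, so that $\kappa\ge3$. On $[0,1/2]$ we have $y(x)>2x-1$. Suppose equality first occurs at some $x_0<1$. Then $y'(x_0)\le2$. But (13) gives
$$x_0y'(x_0)=\tfrac12(\kappa+2x_0-1)\ge1+x_0>2x_0,$$
a contradiction. Hence $y(x)>2x-1$ on $[0,1)$, and $y(1)=1$.

*Item 3.* If $\rho<4$, then $y(1)<1$. Letting $x\uparrow1$ in (13) gives $\sum_nny_n=\kappa+\sum_ny_n$. ∎

## Appendix C: Bounds on $\rho_0$

For $\kappa=0.46$, recursion (5) gives the following values of $y_1,\dots,y_{11}$, rounded down:
$$.31506,\ \ .12807,\ \ .04867,\ \ .02147,\ \ .01107,\ \ .00631,\ \ .00382,\ \ .00242,\ \ .00158,\ \ .00106,\ \ .00072.$$
Their sum is $0.54025$, so $A(1.46)>1$.

For $\rho<4$, item 3 of Lemma 3 gives $4\sum_{n\ge5}y_n\le\kappa-y_2-2y_3-3y_4$. Hence
$$A(\rho)\le\tfrac54\kappa+y_1+\tfrac34y_2+\tfrac12y_3+\tfrac14y_4.$$
For $\kappa=0.45$, the values of $y_1,\dots,y_4$, rounded up, are $.3104$, $.1267$, $.0482$ and $.0212$. Therefore $A(1.45)<0.998$.
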